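# The maximum bias of variance-tuned robust estimating equations for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Highlights**

- One formula gives the order of the maximum bias of robust estimating equations tuned by their sandwich variance.
- For the exponential score and normal errors, the order is $\varepsilon^{5/6}$.
- Every regular variance-tuned family that is efficient at the normal model has maximum bias of order at least $\varepsilon\sqrt{\log(1/\varepsilon)}$ there.
- Clipping whole subjects attains this limit, including its constant.

**Abstract**

Robust generalized estimating equations are often tuned by minimizing the determinant of their sandwich covariance. We determine how much bias a small fraction $\varepsilon$ of outliers can then cause. The dimension and working correlation are fixed, the covariates are bounded, the equations are uniformly nondegenerate, and we study roots near the true parameter.

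In linear and Poisson models, the order of the maximum bias is determined by the efficiency that bounded scores lose on clean data. For the exponential score and normal errors it is $\varepsilon^{5/6}$, so root $n$-consistency can fail beyond order $n^{2/5}$ outliers. Heavy tails with within-subject dependence can bring the exponent arbitrarily close to $1/2$, even for Huber's score.

At the normal model, no regular family that is efficient and tuned in this way has maximum bias asymptotically below $L\varepsilon\sqrt{2\log(1/\varepsilon)}$, where $L$ measures leverage. Adding a subject-level clipping constant to the search attains this bound when the working covariance is correct. In linear models it also keeps the bias $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for symmetric error densities of bounded variation, whatever their tails or dependence.

*Keywords:* Data-driven tuning; Efficiency; Generalized estimating equations; Longitudinal data; Maximum bias; Variable selection

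## 1. Introduction

The generalized estimating equations (GEE) of Liang and Zeger (1986) are linear in the responses, so a few outlying visits can move their solution arbitrarily far. Robust versions pass the residuals through a bounded score (He et al., 2005; Fan et al., 2012). Such a score has a tuning constant, and fixing it in advance loses efficiency on normal data.

Lv et al. (2015), building on Wang et al. (2013), use a multiple of the exponential score $x\exp(-x^2/\gamma)$. They choose $\gamma$ by minimizing the determinant of the sandwich covariance, and select variables by the smooth-threshold method of Ueki (2009). The aim is one procedure that matches GEE on clean data and resists outliers when they occur.

Their influence function is calculated with $\gamma$ fixed. On normal data, however, the selected $\gamma$ tends to infinity, where the score is unbounded. Robustness then depends on how quickly the selected $\gamma$ reacts to outliers.

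Tuning by estimated variance goes back to Jaeckel (1971) and Yohai (1974). It is used for Huber regression by Wang et al. (2007) and for modal regression by Yao et al. (2012). Recent theory for data-driven tuning includes Bellec and Koriyama (2023) and Dæhlen et al. (2026). These works study risk or limiting distributions under a given sampling law. Classical maximum bias theory, in turn, mainly concerns scores tuned in advance (Huber, 1964; He and Simpson, 1993; Berrendero et al., 2007).

Several earlier results are closer to our question. Wang et al. (2013) study the breakdown point of their estimator. Lucas (1997) shows that estimating the degrees of freedom weakens the infinitesimal robustness of Student $t$ estimators. Qu and Song (2004) show that empirical covariance weighting can itself downweight outliers. Gervini and Yohai (2002) combine full efficiency with high breakdown through a different adaptive rule. We know of no earlier result giving the order of the maximum bias under variance tuning.

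This paper makes three contributions, under the conditions in the Appendix.

(i) We find this order for visitwise scores in linear and Poisson models, and derive its consequences for estimation and variable selection.

(ii) We prove a lower bound covering every regular variance-tuned family that is efficient at the normal model.

(iii) We show that subject-level clipping attains the lower bound. We also show that, once clipping is available, minimizing the sandwich forces the selected estimating function to have sub-Gaussian tails on the data, whatever the data are.

Three ingredients are borrowed. Bounding bias by the square root of $\varepsilon$ times a variance inflation is familiar from robust mean estimation (Diakonikolas et al., 2019). Clipping the norm of an estimating function is classical (Hampel et al., 1986). So is the passage from bounded mean residual life to exponential tails (Hall and Wellner, 1981).

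Section 2 gives the bias formula and the lower bound. Section 3 presents the clipped procedure. Section 4 works out examples, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Variance-tuned estimating equations

A subject is $W=(X,Y)$, with $m$ responses and an $m\times p$ covariate matrix. Clean subjects have law $P$ and regression parameter $\beta_0$. All covariate matrices, including those of outliers, lie in a compact set $\mathcal X$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

A *score* is an odd, bounded, Lipschitz, piecewise continuously differentiable function with $\psi(x)=x+O(|x|^3)$ at zero. Examples are the exponential score $x\exp(-x^2)$, Tukey's score $x(1-x^2)_+^2$, and Huber's score $\max\{-1,\min(x,1)\}$. Put $\psi_c(x)=c\psi(x/c)$ and $\psi_\infty(x)=x$, applied visit by visit. The estimating functions are

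$$u_c(W,\beta)=Z^T\{\psi_c(r(\beta))-C_c(\beta)\},\qquad c_0\le c\le\infty. \tag{1}$$

The bounded matrix $Z=Z(X,\beta)$ collects the derivative of the mean, a fixed working correlation and any leverage weights. It is uniformly Lipschitz in $\beta$. With the exponential score and $c^2=\gamma$, (1) is the function of Lv et al. (2015), up to a factor that cancels from the sandwich. The value $c=\infty$ gives GEE, and $c_0>0$ is the lower end of the search.

We consider two models.

*Linear model.* Here $r(\beta)=Y-X\beta$, $C_c=0$, and $Z$ does not depend on $\beta$. The error $e=r(\beta_0)$ is independent of $X$ and has an even density of bounded variation on $\mathbb R^m$. The scale is absorbed into $c$. Put $a_c=-\partial u_c/\partial\beta^T$.

*Poisson model.* Given $X$, the responses have Poisson margins with means $\exp(x_j^T\beta_0)$ and arbitrary dependence. Here $r(\beta)$ is the vector of Pearson residuals. The terms $C_c$ and $a_c$ are the conditional expectations of $\psi_c(r(\beta))$ and $-\partial u_c/\partial\beta^T$ under the Poisson margins at $\beta$.

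Several results hold for an arbitrary family $(u_t,a_t)$. For a law $Q$, define

$$U_t(\beta,Q)=\int u_t\,dQ,\qquad A_t(\beta,Q)=\int a_t\,dQ,\qquad B_t(\beta,Q)=\int u_tu_t^T\,dQ.$$

The tuning criterion is the log determinant of the sandwich,

$$D_t(\beta,Q)=\log\det B_t(\beta,Q)-2\log|\det A_t(\beta,Q)|. \tag{2}$$

It is $+\infty$ if the second moment is infinite or $A_t(\beta,Q)$ is singular. Without arguments, $A_t$, $B_t$ and $D_t$ are evaluated at $(\beta_0,P)$.

The data have law

$$Q=(1-\varepsilon)P'+\varepsilon G,$$

where $G$ is arbitrary. Taking $P'=P$ gives the maximum bias problem. Taking $P'$ to be the empirical law of $n$ clean subjects describes a sample with $k$ added subjects, where $\varepsilon=k/(n+k)$.

Fix a small closed ball $\mathcal B$ around $\beta_0$. Let $\rho$ bound the differences between $U_t,A_t,B_t$ at $P'$ and at $P$, uniformly in $t$ and $\beta\in\mathcal B$. In the maximum bias problem $\rho=0$. For linear-model samples with four moments and the three scores above, $\rho=O_p(n^{-1/2})$; see Remark 4.

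An *outcome* of variance tuning is a pair $(\hat t,\hat\beta)$ with $\hat\beta\in\mathcal B$ and

$$D_{\hat t}(\tilde\beta,Q)\le\inf_tD_t(\tilde\beta,Q)+\varepsilon,\qquad U_{\hat t}(\hat\beta,Q)=0. \tag{3}$$

There are two choices for $\tilde\beta$.

- It may equal $\hat\beta$. This describes a converged run of the alternating algorithm of Lv et al. (2015).
- It may be a pilot with error $O(\varepsilon+\rho)$, provided $u_t$ is uniformly Lipschitz in $\beta$. This holds in the linear model, and an outcome then always exists.

### 2.2. Maximum bias of the tuned estimator

Define the loss of efficiency and the size of a member of the family by

$$v(t)=D_t-\inf_{t'}D_{t'},\qquad g_t=\sup_{w,\,\beta\in\mathcal B}|u_t(w,\beta)|.$$

The bias is governed by

$$\Delta(\varepsilon)=\inf_t\{v(t)+\varepsilon g_t^2\}, \tag{4}$$

which does not involve $G$. Limits are taken as $\varepsilon\to0$.

**Theorem 1.** *Assume (C1)–(C3) in the Appendix.*

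(a) *If the family has a bounded member, then for every $G$ and every outcome,*

$$|\hat\beta-\beta_0|\le C\{\sqrt{\varepsilon\Delta(\varepsilon)}+\rho\}.$$

(b) *Consider family (1) in either model. If $v(c)=0$ for some finite $c$, then $\Delta(\varepsilon)=O(\varepsilon)$. Otherwise $\Delta(\varepsilon)/\varepsilon\to\infty$. In that case, if $\rho=o(\sqrt{\varepsilon\Delta(\varepsilon)})$, then for each coordinate $j$ there is a point mass $G$, with one outlying visit, under which every outcome satisfies*

$$|\hat\beta_j-\beta_{0j}|\ge C^{-1}\sqrt{\varepsilon\Delta(\varepsilon)}.$$

When both bounds hold, we say that the worst-case error *has order* $\sqrt{\varepsilon\Delta(\varepsilon)}$.

**Remark 1.** A fixed finite $c$ gives bias $O(\varepsilon)$. The tuned estimator keeps this property exactly when a finite $c$ is optimal on clean data. It loses the property whenever GEE is strictly best. Its bias is always $O(\sqrt\varepsilon)$.

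For normal errors with unit variances and correlation matrix $\Sigma$, let $\Sigma^{\circ3}$ be the entrywise cube. Put

$$K=6\operatorname{tr}\{B_\infty^{-1}E(Z^T\Sigma^{\circ3}Z)\},\qquad \ell=\sup_\zeta|B_\infty^{-1/2}\zeta|,$$

where $\zeta^T$ ranges over the rows of $Z(x)$ for $x\in\mathcal X$. Let $|h|_V=|B_\infty^{-1/2}A_\infty h|$ be the norm standardized by the GEE covariance.

**Theorem 2.** *Assume (C1)–(C3), and let $\rho$ be of smaller order than the stated error.*

(a) *For normal errors with unit variances and any working correlation, the worst-case error has order $\varepsilon^{5/6}$ for the exponential and Tukey scores, and $\varepsilon\sqrt{\log(1/\varepsilon)}$ for Huber's score. The exponential score also gives order $\varepsilon^{5/6}$ for independent Poisson counts when $u_\infty$ is the likelihood score.*

(b) *Take the exponential score and the normal errors of (a). Restrict $G$ to subjects whose residuals at $\beta_0$, except possibly one, are bounded by a fixed constant. Then the supremum over such $G$ and over outcomes is*

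$$\sup|\hat\beta-\beta_0|_V=\{1+o(1)\}\left(\frac{K\ell^4}{4\mathrm e}\right)^{1/6}\varepsilon^{5/6}. \tag{5}$$

(c) *For every score $\psi$ and every $\alpha\in(1/2,5/6)$, there is a linear model in which the worst-case error has order $\varepsilon^\alpha$, for $c_0$ large enough. It has three visits, exchangeable errors with finite variance, and a correct working correlation.*

The smooth-threshold method keeps covariate $j$ when the tuned full-model estimate satisfies $|\hat\beta_j|>\theta_n$. In the notation of Lv et al. (2015), $\theta_n=\lambda^{1/(1+\tau)}$. Their conditions imply $\theta_n\to0$ and $\sqrt n\theta_n\to\infty$, which we assume.

**Corollary 1.** *Take the exponential score in the normal setting of Theorem 2(a), and add $k$ subjects, where $1\le k=o(n)$.*

(a) *If $k=o(n^{2/5})$, every outcome has the limiting distribution of GEE on the clean sample. If $k/n^{2/5}\to\infty$, the added subjects can force $\sqrt n|\hat\beta_j-\beta_{0j}|\to\infty$ in probability, for any given $j$.*

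(b) *Selection is consistent if $(k/n)^{5/6}=o(\theta_n)$. If $(k/n)^{5/6}/\theta_n\to\infty$, any given inactive covariate can be forced into the model with probability tending to one.*

### 2.3. A lower bound for all regular families

One may ask whether a richer family, perhaps of infinite dimension, can restore a bias of order $\varepsilon$. Consider the linear model with $e\sim N(0,\Sigma)$, parametrized so that $E(X^T\Sigma^{-1}X)=I$. Put

$$s=X^T\Sigma^{-1}e,\qquad L^2=\operatorname{ess\,sup}\|X^T\Sigma^{-1}X\|. \tag{6}$$

Call a family *regular* if it satisfies (C1)–(C3) and $A_t=E(u_ts^T)$. The latter is the usual identity for equations that are unbiased throughout the normal model. Call the family *efficient* if $\inf_tD_t=0$.

**Theorem 3.** *In model (6), with $\rho=0$, every regular efficient family admits contaminations under which all outcomes satisfy*

$$|\hat\beta-\beta_0|\ge\{1-o(1)\}L\varepsilon\sqrt{2\log(1/\varepsilon)}.$$

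## 3. Issues in practical implementation

### 3.1. Subject-level clipping

Theorem 2(c) shows that changing the visitwise score is not enough. In the linear model we therefore enlarge (1) to

$$u_{c,b}=u_c\min\{1,b/|u_c|\},\qquad c_0\le c\le\infty,\quad b_0\le b\le\infty, \tag{7}$$

with $a_{c,b}=-\partial u_{c,b}/\partial\beta^T$. Both constants are chosen by criterion (2). The equations remain unbiased by symmetry. Since $b=\infty$ recovers (1), the smallest available sandwich determinant cannot increase.

**Theorem 4.** *Consider family (7), with $\|a_c\|\le\Lambda$.*

(a) *Let $Q$ be any law and $\tilde\beta$ any point. Suppose $(\hat c,\hat b)$ minimizes (2) to within $\varepsilon\in(0,1)$, with a finite value. Write $\hat u,\hat A,\hat B$ for the selected function and matrices at $(\tilde\beta,Q)$. Then every probability law $G$ with $\varepsilon G\le Q$ satisfies*

$$\int|\hat u|^2dG\le b_0^2+\omega\log(\mathrm e/\varepsilon),\qquad \omega=4p\Lambda\|\hat A^{-1}\|\,\|\hat B\|. \tag{8}$$

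(b) *In the linear model under (C1)–(C3), every outcome satisfies*

$$|\hat\beta-\beta_0|\le C\{\varepsilon\sqrt{\log(\mathrm e/\varepsilon)}+\rho\},$$

*where $C$ depends only on $p$, $b_0$ and the constant in those conditions.*

(c) *If moreover the model is (6), $Z=\Sigma^{-1}X$ and $\rho=o(\varepsilon\sqrt{\log(1/\varepsilon)})$, then uniformly in $G$,*

$$|\hat\beta-\beta_0|\le\{1+o(1)\}L\varepsilon\sqrt{2\log(1/\varepsilon)}.$$

**Remark 2.** Inequality (8) assumes no model, and its right side can be computed from the data. Part (b) needs no moments when $\rho=0$. When $\rho=O_p(n^{-1/2})$, it gives root $n$-consistency with $O(\sqrt{n/\log n})$ outliers. Part (c) matches Theorem 3.

### 3.2. Algorithm

*Step 1.* Compute a pilot $\tilde\beta$ from a bounded score with a fixed constant.

*Step 2.* Minimize $D_{c,b}(\tilde\beta,Q)$ over family (7), where $Q$ is the empirical law. A tolerance of one over the number of observed subjects suffices, so $\varepsilon$ need not be known.

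*Step 3.* Take the root of the selected equations nearest to the pilot.

*Step 4.* Keep the covariates with $|\hat\beta_j|>\theta_n$.

**Remark 3.** For counts, centering (7) would require the joint law of the visits. Poisson tails permit a simpler remedy: search over the exponential and Huber versions of (1) together. Under (C1)–(C3), the bias is then $O(\varepsilon\log(1/\varepsilon))$ for any dependence.

To see this, note that $\Delta(\varepsilon)=O(\varepsilon)$ if a bounded member is optimal. Otherwise GEE is optimal by continuity, and Poisson tails give $v(c)=O(\mathrm e^{-c})$ for the Huber members. Take $c=\log(1/\varepsilon)$ in (4) and apply Theorem 1(a).

## 4. Examples

The following values are calculated from (5) and its proof.

**Example 1.** For a standard normal location model, $K=6$ and $\ell=1$. The maximum bias is asymptotically $\{3/(2\mathrm e)\}^{1/6}\varepsilon^{5/6}\approx0.906\,\varepsilon^{5/6}$. It is attained by outliers near $1.16\,\varepsilon^{-1/6}$.

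The harmful outliers are thus of moderate size: rejecting them costs as much variance as keeping them. The response shifts of 10 simulated by Lv et al. (2015) lie far beyond this scale at their contamination rates.

**Example 2.** Take $p$ equally likely groups, one standard normal error per subject, and a separate mean for each group. Then $K=6p$ and $\ell^2=p$. A small fraction $\varepsilon'$ of outliers within one group can bias its mean by about $0.906\,p^{1/6}(\varepsilon')^{5/6}$. Unrelated clean groups make this estimate less robust, because they share its tuning constant.

**Example 3.** Let the rows of $X$ be independent, identically distributed, bounded and centered, with $Z=\Sigma^{-1}X$. Then

$$K=6p\operatorname{tr}(\Sigma^{-2}\Sigma^{\circ3})/\operatorname{tr}(\Sigma^{-1}).$$

Five visits with exchangeable correlation $0.7$ give $K\approx13p$, against $6p$ under independence.

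## 5. Concluding remarks

A bounded influence function at every fixed tuning constant does not ensure a linear maximum bias after tuning. The order depends on how cheaply the family can bound its scores, as measured by (4). Near the normal model the exponential score does so at a polynomial cost in efficiency, while clipping does so at an exponentially small cost.

Our results concern small contamination, local roots, fixed dimension and a fixed working correlation. In the Poisson model they describe converged runs, and we do not prove convergence. Theorem 3 concerns variance minimization over a fixed family. Other rules can make other compromises. For example, a ceiling $c\le c_n$ gives bias $O(\varepsilon c_n)$, at an efficiency loss of order $c_n^{-4}$ for the exponential score under normality.

Two problems remain. The first is to allow the working correlation to be re-estimated along with the tuning constant. The second is to allow $p$ to diverge, where Example 2 suggests a further loss.

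## Appendix

Write $h=\beta-\beta_0$, and similarly $\hat h$ and $\tilde h$. Members with $E|u_t|^2=\infty$ are discarded. The following conditions hold uniformly in $t$, $w$ and $\beta,\beta'\in\mathcal B$, for some constant $\Lambda$.

(C1) $\|a_t(w,\beta)\|\le\Lambda$, $\|A_t^{-1}\|\le\Lambda$ and $\|B_t^{-1}\|\le\Lambda$.

(C2) $\|A_t(\beta,P)-A_t\|\le\Lambda|h|$, $\ |U_t(\beta,P)+A_th|\le\Lambda|h|^2$, and $E|u_t(W,\beta)-u_t(W,\beta_0)|^2\le\Lambda^2|h|^2$.

(C3) The radius of $\mathcal B$, $\varepsilon$ and $\rho$ are sufficiently small. If a pilot is used, then $|\tilde h|\le\Lambda(\varepsilon+\rho)$ and $|u_t(w,\beta)-u_t(w,\beta')|\le\Lambda|\beta-\beta'|$.

**Remark 4.** If GEE is nondegenerate, the inverse bounds in (C1) hold for $c_0$ and $b_0$ large enough, by dominated convergence and Fatou's lemma.

In the linear model, (1) and (7) are odd in $e$ and uniformly Lipschitz. Translating a density of bounded variation by $Xh$ changes it by $O(|h|)$ in $L^1$. This gives (C2).

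In the Poisson model, put $f_c(\xi,\mu)=E_\xi\psi_c\{(Y-\mu)/\sqrt\mu\}$, where $Y$ has mean $\xi$. The derivative $\partial f_c/\partial\xi$ is the expected forward difference of the integrand. It is bounded and Lipschitz on compact sets of means, uniformly in $c$. Expanding $f_c(\mu_0,\mu)-f_c(\mu,\mu)$ gives the first two parts of (C2). The third follows from $|\partial r/\partial\mu|\le C(1+Y)$.

For the three named scores in the linear model, the entries of $u_t$, $a_t$ and $u_tu_t^T$ are definable functions of $(X,Y,Z,t,\beta)$ in the real exponential field. Definable families in this field are VC classes (Laskowski, 1992; Wilkie, 1996). Their envelopes are $O(1+|e|^2)$. With four moments they are therefore Donsker (van der Vaart and Wellner, 1996), and $\rho=O_p(n^{-1/2})$.

The contribution of the outliers to the sandwich is measured by

$$q_t(\beta)=\varepsilon\int|B_t^{-1/2}u_t(w,\beta)|^2\,G(dw).$$

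**Lemma 1.** *With $\eta=C(\varepsilon+\rho+|h|)$,*

$$\log\{1+q_t(\beta)\}-\eta\le D_t(\beta,Q)-D_t\le q_t(\beta)+\eta. \tag{A.1}$$

*Every root $\beta\in\mathcal B$ of $U_t(\cdot,Q)$ satisfies*

$$h=\frac{\varepsilon}{1-\varepsilon}A_t^{-1}\int u_t(w,\beta)\,G(dw)+O(|h|^2+\rho). \tag{A.2}$$

**Proof.** By (C1), (C2) and Minkowski's inequality, $(1-\varepsilon)B_t(\beta,P')$ lies between $(1-\eta)B_t$ and $(1+\eta)B_t$ in the positive semidefinite order. Hence

$$\log\det B_t(\beta,Q)=\log\det B_t+\log\det(I+M)+O(\eta),$$

where $M$ is positive semidefinite with trace $q_t(\beta)$. Also $A_t(\beta,Q)=A_t+O(\eta)$. The inequalities $\log(1+\operatorname{tr}M)\le\log\det(I+M)\le\operatorname{tr}M$ give (A.1). For (A.2), substitute (C2) into $(1-\varepsilon)U_t(\beta,P')+\varepsilon U_t(\beta,G)=0$. □

**Lemma 2.** *Suppose that $\varepsilon\le\Gamma\le C_1$ and $\inf_t\{v(t)+q_t(\tilde\beta)\}\le\Gamma+C_1|\tilde h|$. Then every outcome satisfies*

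$$|\hat h|\le C(\sqrt{\varepsilon\Gamma}+\rho),\qquad v(\hat t)+q_{\hat t}(\tilde\beta)+q_{\hat t}(\hat\beta)\le C(\Gamma+\rho).$$

*If a pilot is used, an outcome exists.*

**Proof.** By (3) and (A.1),

$$v(\hat t)+\log\{1+q_{\hat t}(\tilde\beta)\}\le\Gamma+C(\varepsilon+\rho+|\tilde h|). \tag{A.3}$$

The right side is bounded. Thus $\det B_{\hat t}$ is bounded, and (C1) gives $\|B_{\hat t}\|\le C$. The logarithm in (A.3) is also at least $q_{\hat t}(\tilde\beta)/C$.

With a pilot, (C3) gives

$$|q_{\hat t}(\beta)^{1/2}-q_{\hat t}(\tilde\beta)^{1/2}|\le C\sqrt\varepsilon,\qquad\beta\in\mathcal B. \tag{A.4}$$

For either kind of outcome, therefore,

$$v(\hat t)+q_{\hat t}(\tilde\beta)+q_{\hat t}(\hat\beta)\le C(\Gamma+\rho+|\hat h|).$$

Apply the Cauchy–Schwarz inequality in (A.2), and absorb the quadratic remainder using the small radius of $\mathcal B$. This yields

$$|\hat h|^2\le C\varepsilon(\Gamma+\rho+|\hat h|)+C\rho^2.$$

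Since $\varepsilon\le\Gamma$, both bounds follow.

With a pilot, the continuous map $\beta\mapsto\beta+A_{\hat t}^{-1}U_{\hat t}(\beta,Q)/(1-\varepsilon)$ equals $\beta_0+O(|h|^2+\rho+\sqrt\varepsilon)$. It maps $\mathcal B$ into itself, so Brouwer's theorem supplies a root. □

**Proof of Theorem 1.** We have $q_t\le\Lambda\varepsilon g_t^2$ and $g_t^2\ge1/\Lambda$. A bounded member makes $\Delta=\Delta(\varepsilon)$ bounded. Lemma 2 with $\Gamma=C\Delta$ proves (a).

For (b), the matrix $A_\infty=\lim_{c\to\infty}A_c$ is nonsingular, so the rows of the matrices $Z(x,\beta_0)$ span $\mathbb R^p$. Choose $x$ and a row $\zeta^T$ with $(A_\infty^{-1}\zeta)_j\ne0$. For large $z$, let the subject $w_z$ have covariates $x$, residual $z+O(1)$ at that visit, and bounded residuals elsewhere. Then $|u_c(w_z,\beta)|\le Cz$ for all $c$ and $\beta\in\mathcal B$.

Boundedness of $\psi$ gives $g_c\le Cc$. Taking $z$ to be a small multiple of $c$ shows that $g_c\asymp c$. Since $v$ is continuous at finite $c$, the ratio $\Delta/\varepsilon$ stays bounded if $v$ has a finite zero, and tends to infinity otherwise.

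In the latter case, fix a small $\delta>0$. Put $z=\delta\sqrt{\Delta/\varepsilon}$ and let $G$ be the point mass at $w_z$. Then $q_c\le C\delta^2\Delta$ for every $c$, while $\inf v=0$. Lemma 2 gives

$$v(\hat c)\le C(\delta^2\Delta+\rho)\le\Delta/2,$$

where $C$ does not depend on $\delta$.

By (4), $\varepsilon g_{\hat c}^2\ge\Delta/2$. Hence $\hat c\to\infty$ and $z/\hat c\le C\delta$. As $\hat\beta\to\beta_0$,

$$u_{\hat c}(w_z,\hat\beta)=\{1+O(\delta^2)\}z\zeta+o(z),$$

where the factor in braces is a scalar. By (a), the remainder in (A.2) is $o(\varepsilon z)$. Thus $|\hat h_j|\ge\varepsilon z/C$, as required. □

**Proof of Theorem 2.** (a) Expand $\psi_c$ in orthonormal Hermite polynomials, with linear coefficient $\kappa_c=E\psi_c'(e_1)$ and higher coefficients $d_{c,l}$. Then $A_c=\kappa_cA_\infty$ and

$$\operatorname{Cov}\{\psi_c(e)\}=\kappa_c^2\Sigma+\sum_{l\ge3}d_{c,l}^2\Sigma^{\circ l}.$$

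By Schur's product theorem, the eigenvalues of each $\Sigma^{\circ l}$ lie between the extreme eigenvalues of $\Sigma$. Therefore $v(c)>0$ for finite $c$, and $v(c)\asymp\sum_{l\ge3}d_{c,l}^2$ as $c\to\infty$.

For the exponential score, $c^2\{\psi_c(x)-\kappa_cx\}\to-(x^3-3x)$ in Gaussian $L^2$. The limit has squared norm 6, so

$$v(c)=\{K+o(1)\}c^{-4}. \tag{A.5}$$

For Tukey's score the limiting polynomial is doubled. In both cases $\Delta\asymp\varepsilon^{2/3}$. For Huber's score,

$$\sum_{l\ge3}d_{c,l}^2=E(|e_1|-c)_+^2-P(|e_1|>c)^2=\exp\{-(1+o(1))c^2/2\},$$

so $\Delta\asymp\varepsilon\log(1/\varepsilon)$.

In the Poisson case, $A_c=E(u_cu_\infty^T)$. Thus $v(c)$ is positive for finite $c$. For large $c$, it is comparable to the squared $L^2$ distance of $u_c$ from the linear transforms of $u_\infty$. The function $c^2(u_c-u_\infty)$ converges in $L^2$ to a polynomial of degree three in $Y$, which is not such a transform. Hence $v(c)\asymp c^{-4}$. Theorem 1 completes the proof of (a).

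(b) For a subject drawn from $G$, let $r$ be the exceptional residual and $\zeta^T$ the corresponding row of $Z$. Put $\xi=B_\infty^{-1/2}\zeta$ and $a=c^{-2}$. Uniformly in $c$ and $\beta\in\mathcal B$,

$$B_\infty^{-1/2}u_c=\xi r\mathrm e^{-ar^2}+O(1).$$

Define the strictly convex function

$$f(a)=Ka^2+\varepsilon\int|\xi|^2r^2\mathrm e^{-2ar^2}dG,\qquad a\ge0,$$

and let $a_*$ be its minimizer. Then $f(a_*)\le f(\varepsilon^{1/3})=O(\varepsilon^{2/3})$. Lemma 2 and (A.5) also give $f(\hat a)=O(\varepsilon^{2/3})$.

At both points $B_c\to B_\infty$, so (A.1) and (A.5) yield

$$D_c(\tilde\beta,Q)-D_\infty=f(a)+o(\varepsilon^{2/3}),$$

uniformly in $G$. Consequently $f(\hat a)-f(a_*)=o(\varepsilon^{2/3})$. Expanding the square shows that

$$\varepsilon\int|\xi|^2r^2(\mathrm e^{-\hat ar^2}-\mathrm e^{-a_*r^2})^2dG\le f(\hat a)+f(a_*)-2f\!\left(\frac{\hat a+a_*}2\right)\le f(\hat a)-f(a_*).$$

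By the Cauchy–Schwarz inequality and (A.2),

$$|\hat h|_V=\varepsilon\left|\int\xi r\mathrm e^{-a_*r^2}dG\right|+o(\varepsilon^{5/6}). \tag{A.6}$$

If $\xi r=0$ almost surely, the main term vanishes. Otherwise $a_*>0$. With $y=a_*r^2$, the equation $f'(a_*)=0$ reads

$$Ka_*^3=\varepsilon\int|\xi|^2y^2\mathrm e^{-2y}dG. \tag{A.7}$$

Since $y\mathrm e^{-4y}\le1/(4\mathrm e)$,

$$|\xi|y^{1/2}\mathrm e^{-y}\le\left(\frac{\ell^4}{4\mathrm e}\right)^{1/6}(|\xi|^2y^2\mathrm e^{-2y})^{1/6}.$$

Jensen's inequality and (A.7) now bound the main term of (A.6) by $\{K\ell^4/(4\mathrm e)\}^{1/6}\varepsilon^{5/6}$.

For the reverse inequality, choose a row with $|\xi|$ arbitrarily close to $\ell$. Define $a_*$ by (A.7) with $y=1/4$, and put a point mass at $r=(4a_*)^{-1/2}$. This $a_*$ minimizes $f$, and the preceding inequalities are equalities with $|\xi|$ in place of $\ell$.

(c) Put $\nu=1/(1-\alpha)\in(2,6)$, and take $p=1$ and $X=Z=(1,1,1)^T$. Every exchangeable working correlation gives a multiple of this $Z$. Let $e=N+S\Pi$, where the three variables are independent:

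- $N$ is standard normal in $\mathbb R^3$;
- $S$ has Student's distribution with $\nu$ degrees of freedom;
- $\Pi$ is a uniformly random permutation of $(1,1,-2)$.

Then $u_\infty=\sum_jN_j$. Gaussian integration by parts gives $A_c=E(u_cu_\infty)$, so

$$v(c)=\log(1+3R_c/A_c^2),\qquad R_c=\min_\kappa E(u_c-\kappa u_\infty)^2.$$

For finite $c$ we have $R_c>0$. As $c\to\infty$,

$$R_c\le9E\{\psi_c(e_1)-e_1\}^2\le CE\min(e_1^6/c^4,e_1^2)\le Cc^{2-\nu}.$$

Put $\chi(x)=2\psi(x)-\psi(2x)$. If $\chi$ vanished identically, then $\psi(x)=2^l\psi(2^{-l}x)\to x$, contrary to boundedness. Hence $|\chi|$ is bounded below on some interval of positive numbers. Since $\psi$ is Lipschitz, $E(u_c\mid S)=c\chi(S/c)+O(1)$. Since $u_\infty$ is centered and independent of $S$,

$$R_c\ge E\{E(u_c\mid S)^2\}\ge c^{2-\nu}/C.$$

Thus $\Delta\asymp\varepsilon^{1-2/\nu}$, and Theorem 1 gives order $\varepsilon^{1-1/\nu}=\varepsilon^\alpha$. □

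**Proof of Corollary 1.** Part (b) and the second assertion of (a) follow from Theorems 1 and 2(a), with $\rho=O_p(n^{-1/2})$.

If $k=o(n^{2/5})$, Lemma 2 gives $\hat h=O_p(n^{-1/2})$ and $\hat c\to\infty$ in probability. It also gives

$$\varepsilon|U_{\hat c}(\hat\beta,G)|=O_p\{(\varepsilon^{5/3}+\varepsilon n^{-1/2})^{1/2}\}=o_p(n^{-1/2}).$$

By (C2) and asymptotic equicontinuity of the Donsker class,

$$\hat h=A_\infty^{-1}U_\infty(\beta_0,P')+o_p(n^{-1/2}),$$

which is the expansion of GEE on the clean sample. □

**Proof of Theorem 3.** Put $\varphi_t=A_t^{-1}u_t$. At $\beta_0$, regularity gives

$$E(\varphi_t\varphi_t^T)=I+E\{(\varphi_t-s)(\varphi_t-s)^T\}. \tag{A.8}$$

Hence $E|\varphi_t-s|^2\le\mathrm e^{v(t)}-1$. By (C2), whenever $v(t)\le1$,

$$E|\varphi_t(W,\beta)-s|^2\le C\{v(t)+|h|^2\}. \tag{A.9}$$

Fix $\delta\in(0,L)$. Choose a unit vector $d$ such that $d^TX^T\Sigma^{-1}Xd\ge(L-\delta)^2$ with positive probability. Put $\pi=\varepsilon\log(1/\varepsilon)$, and define $z$ by $P(d^Ts>z)=\pi$. Since $d^Ts$ is normal given $X$,

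$$z\ge\{L-\delta-o(1)\}\sqrt{2\log(1/\varepsilon)}.$$

Let $G$ be $P$ conditioned on $d^Ts>z$, so that $G\le P/\pi$. The variable $|s|^2$ has an exponential moment. Jensen's inequality therefore gives $\int|s|^2dG\le C\log(1/\varepsilon)$. By (A.9),

$$q_t(\tilde\beta)\le C\pi+C\{v(t)+|\tilde h|^2\}\qquad\text{when }v(t)\le1.$$

Letting $v(t)\to0$ shows that Lemma 2 applies with $\Gamma=C\pi$. Thus $v(\hat t)\le C\pi$ and $|\hat h|^2\le C\varepsilon\pi$.

Using (A.9) again, $\int|\varphi_{\hat t}(w,\hat\beta)-s|^2dG\le C$. Now (A.2) gives $d^T\hat h\ge\varepsilon(z-C)$. Let $\delta$ decrease slowly to zero. □

**Proof of Theorem 4.** (a) Define

$$T(x)=Q(|\hat u|^2>x),\qquad M(x)=\int(|\hat u|^2-x)_+\,dQ.$$

The function $M$ is absolutely continuous, with $M'=-T$ almost everywhere. Put $\kappa=\Lambda\|\hat A^{-1}\|\ge1$ and $x_0=b_0^2+\omega/2$. For $x\ge x_0$, Markov's inequality gives $\kappa T(x)\le1/2$.

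For $x_0\le x<\hat b^2$, compare $(\hat c,\hat b)$ with $(\hat c,\sqrt x)$. The further clipping subtracts from $\hat B$ a positive semidefinite matrix of trace $M(x)$. By concavity, $\log\det B$ decreases by at least $M(x)/\|\hat B\|$.

The derivative changes only where $|\hat u|^2>x$. The Jacobian of projection onto a ball is symmetric and lies between $0$ and $I$. Hence $A$ changes by at most $\Lambda T(x)$ in norm, and $-2\log|\det A|$ increases by at most

$$-2p\log\{1-\kappa T(x)\}\le4p\kappa T(x).$$

The selected pair is optimal to within $\varepsilon$, so

$$M(x)\le\omega T(x)+\varepsilon\|\hat B\|.$$

This also holds for $x\ge\hat b^2$, where $M=0$. Therefore $\{M(x)-\varepsilon\|\hat B\|\}\mathrm e^{x/\omega}$ is nonincreasing on $[x_0,\infty)$.

Both $M(x_0)$ and $\|\hat B\|$ are at most $\operatorname{tr}\hat B\le\omega/4$. At $x=x_0+\omega\log(1/\varepsilon)$, it follows that $M(x)\le\varepsilon\omega/2$. Finally,

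$$\int|\hat u|^2dG\le x+M(x)/\varepsilon\le b_0^2+\omega\log(\mathrm e/\varepsilon).$$

(b) By (C1)–(C3), $\hat A$, $\hat A^{-1}$ and $\hat B^{-1}$ are bounded. Comparison with the member $(c_0,b_0)$ bounds the selected criterion from above, so $\hat B$ is bounded too. Hence $\omega\le C$. The Lipschitz property transfers (8) from $\tilde\beta$ to $\hat\beta$, up to a constant. Apply (A.2).

(c) Here $u_{\infty,\infty}=s$ at $\beta_0$, and Gaussian integration by parts gives $A_t=E(u_ts^T)$. Thus (A.8) holds and $\inf_tD_t=0$.

Fix $\delta>0$, and take $t=(\infty,b)$ with $b=(L+\delta)\sqrt{2\log(1/\varepsilon)}$. Since $A_ts$ is the $L^2$ projection of $u_t$ onto the linear transforms of $s$,

$$v(t)\le CE|u_t-s|^2=CE(|s|-b)_+^2=o(\varepsilon).$$

Also $B_t\to I$, so $q_t\le\{1+o(1)\}\varepsilon b^2$ for every $G$.

Lemma 2 gives $|\hat h|=O(\varepsilon b)$ and $v(\hat t)\to0$. Inequality (A.3), together with (A.4) if a pilot is used, then gives

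$$q_{\hat t}(\hat\beta)\le\{1+o(1)\}\varepsilon b^2.$$

By (A.8), $\|A_{\hat t}^{-1}B_{\hat t}^{1/2}\|\to1$. The Cauchy–Schwarz inequality in (A.2) yields $|\hat h|\le\{1+o(1)\}\varepsilon b$. Since $\delta$ is arbitrary, the result follows. □
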